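# Exact Limits of Robust Learning under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision trained in a source environment is often deployed in a target environment about which little is known. Li, Mao, Xu and Zhan (2026) bound the target generalization error of Distributionally Robust Optimization (DRO) and Robust Satisficing (RS), and compare the methods through these upper bounds. We determine the best bounds that *any* method can have for losses that are convex in the decision and $L$-Lipschitz in the data.

First, a method can stay within $\psi(a)$ of the optimal guarantee at every shift magnitude $a$ if and only if $\sqrt{\psi(a)}+\sqrt{\psi(b)}\ge\sqrt{L|a-b|}$ for all $a,b$. Both DRO and RS are Pareto optimal. For magnitudes in $[0,R]$, however, RS is minimax optimal and every fixed DRO radius loses at least a factor of two. Matching the existing DRO bound at its best radius, without a robustness hyperparameter, costs exactly $La/e$.

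Second, for sources with a continuous density on a cube, knowing only the magnitude $r$ improves the non-robust bound $2Lr$ by a fraction of exact order $1/p+r^{d/(d+1)}$. Here $p$ and $d$ are the decision and data dimensions.

Third, when only the direction is known, the optimal bounds are exactly $2L$ times the continuous ranked probability scores of forecasts of the magnitude. The best uniform bound is one quarter of what DRO or RS can guarantee.

**Key words:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Minimax Lower Bounds; Partial Shift Information

## 1. Introduction

Data-driven decisions are commonly fitted to one distribution and used under another. Empirical Risk Minimization (ERM) ignores the difference. Wasserstein DRO minimizes the worst expected loss within a radius $r$ of the data. RS (Long et al. 2023) accepts a tolerance $\epsilon$ on the training loss and minimizes the rate at which the loss can grow with the shift.

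Li et al. (2026) evaluate these methods by their excess loss in the target environment. Their bounds balance sensitivity to shift against a regularization penalty. After calibrating $r$ and $\epsilon$ from partial information, they find that DRO is favored when the shift magnitude is known. RS can be favored when the direction is known and the magnitude is under-specified.

These conclusions compare upper bounds, and the accompanying sharpness result concerns ERM alone. They leave open whether a third method could improve on both, and how much each kind of shift information is worth. We answer both questions with lower bounds for all learning rules and with rules that match them.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats an unknown magnitude, Section 5 treats the two partial-information scenarios, and Section 6 concludes. Proofs are in the appendix.

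### 1.1. Our Approach and Contributions

We characterize entire families of bounds. Let $a$ be the true shift magnitude, $V(a)$ the population DRO value at radius $a$, and $J_S,J_T$ the optimal source and target losses. We ask which functions $\psi$ can appear in

$$
\text{generalization error}\le\underbrace{V(a)-J_S}_{\text{Optimal trade-off}}+\underbrace{\psi(a)}_{\text{Cost of not knowing }a}+\underbrace{[J_S-J_T]}_{\text{Environment gap}}+O(n^{-1/2}).
$$

Theorem 1 shows that the square-root condition is necessary and sufficient. This gives a two-sided comparison of the methods. At equal worst-case cost under no shift, RS has the better guarantee exactly when the true magnitude exceeds twice the DRO radius. Theorem 2 gives the exact price of removing the regularization penalty.

The environment gap can itself be as large as $La$, so Section 5 studies the full generalization error. Table 1 summarizes the results.

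| Shift information | ERM | DRO | RS | Best possible |
|---|---|---|---|---|
| Magnitude $r$ | $2Lr$ | $2Lr$ | $3Lr$ | $2Lr\,[1-\Theta(1/p+r^{d/(d+1)})]$ |
| Direction, magnitude in $[0,R]$ | $2LR$ | $2LR$ | $2LR+Ls$ | $LR/2$ |

*Table 1. Worst-case generalization errors, without statistical terms. DRO and RS are calibrated as in Li et al. (2026), with nominal magnitude $s\le R$ in the second row. The upper-right entry refers to the sources in Theorem 3(ii).*

## 2. Related Work

Our results connect three lines of research.

### 2.1. Statistical Guarantees for DRO and RS

Lee and Raginsky (2018), Gao (2023), and Le and Malick (2024) prove $n^{-1/2}$ guarantees for Wasserstein DRO. Li et al. (2024, 2026) give target-environment bounds for RS. Our deviation lemma follows the dual argument of Lee and Raginsky. Our description of the RS solution is a form of the DRO–RS equivalence of Wang et al. (2025). These works do not identify the optimal non-vanishing terms, which are our subject.

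### 2.2. Adaptation to an Unknown Magnitude

Armstrong et al. (2025) compare an estimator with an oracle that knows the size of the misspecification. Closest to Section 4, Kurtz and van Parys (2026) define *adversarial regret* as the gap between a decision's worst-case cost and the oracle robust cost, and control it across uncertainty-set sizes. Our $\psi$ bounds this quantity, and the criterion is theirs. To our knowledge, the set of universally attainable bounds, and the positions of DRO and RS in it, had not been determined. The distributions that yield $1/e$ in Theorem 2 come from the pricing problem of Bergemann and Schlag (2008).

### 2.3. Minimax Regret under Distributional Shifts

Agarwal and Zhang (2022) show that DRO can have poor excess loss and propose minimizing worst-case regret instead. Besbes et al. (2022) obtain optimal orders in the radius for particular problems, including order $r$ for the Wasserstein newsvendor. Fiechtner and Blanchet (2025) derive small-radius expansions for a fixed smooth loss and identify cases in which ERM is optimal. Nietert and Kuhn (2026) obtain minimax rates for least squares. For the full convex Lipschitz class, we obtain exact constants, the order of the second term, and all Pareto-optimal bounds along a known direction.

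Proposition 1 is a transport analogue of the redundancy–capacity theorem (see Merhav and Feder 1998), and is related to the Bayesian excess-risk bounds of Xu and Raginsky (2022). The factor $p/(p+1)$ below parallels Bohnenblust's (1938) version of Jung's theorem. The score in Theorem 4 is classical (Matheson and Winkler 1976, Gneiting and Raftery 2007).

## 3. Preliminaries

### 3.1. Target-Environment Generalization Error

Decisions lie in $\mathcal X\subset\mathbb R^p$ and data in $\mathcal Z\subset\mathbb R^d$. A norm on $\mathbb R^d$ defines the type-1 Wasserstein distance $d_W$ and its closed balls $\mathcal B(Q,r)$. For a loss $f$, write

$$
\ell(x,P)=\mathbb E_P[f(x,z)],\qquad J(P)=\min_x\ell(x,P),\qquad \mathcal R_P(x)=\ell(x,P)-J(P).
$$

We observe $n$ independent draws from a source $P_S$, with empirical distribution $\hat P_n$. The generalization error at a target $P_T$ is $\mathcal R_{P_T}$. Let $J_S=J(P_S)$ and $J_T=J(P_T)$, and let $x_S$ minimize $\ell(\cdot,P_S)$.

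**Assumption 1 (Regularity).**

(a) The sets $\mathcal X,\mathcal Z$ are compact, $f$ is continuous, and $0\le f\le M$. The class $\mathcal A=\{f(x,\cdot):x\in\mathcal X\}$ has a finite entropy integral $\mathcal C(\mathcal A)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\|\cdot\|_\infty,u)}\,du$, where $\mathcal N$ is the covering number.

(b) Each $f(x,\cdot)$ is $L$-Lipschitz.

(c) The set $\mathcal X$ and each $f(\cdot,z)$ are convex.

Li et al. (2026) do not assume (c), although their newsvendor and lot-sizing losses satisfy it. Our lower bounds use losses affine in $x$, so they also apply to that paper's larger class. By (b), both $\ell(x,\cdot)$ and $J$ are $L$-Lipschitz for $d_W$.

### 3.2. The Two Robust Methods

Define

$$
U_r(Q,x)=\sup_{P\in\mathcal B(Q,r)}\ell(x,P),\qquad V(r)=\min_xU_r(P_S,x).
$$

We write $\hat U_r(x)=U_r(\hat P_n,x)$ and $\hat V(r)=\min_x\hat U_r(x)$. DRO minimizes $\hat U_r$, and ERM is the case $r=0$. RS, with threshold $\tau=\hat V(0)+\epsilon$, solves

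$$
k_\tau=\min\{k\ge0:\ x\in\mathcal X,\ \ \ell(x,P)\le\tau+k\,d_W(P,\hat P_n)\text{ for all }P\}.
$$

One lemma supplies all our statistical terms.

**Lemma 1.** *Under Assumption 1(a,b), the map $r\mapsto U_r(Q,x)$ is nondecreasing, concave and $L$-Lipschitz. With probability at least $1-\delta$,*

$$
\sup_{x,\,r\ge0}|\hat U_r(x)-U_r(P_S,x)|\le\rho_n:=\frac{48(\mathcal C(\mathcal A)+M)}{\sqrt n}+M\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

### 3.3. Goal

A learning rule maps the loss, the sample and the declared shift information to a decision, possibly at random. All selections are taken to be measurable.

Fix $L>0$. A bound is *attainable* if some rule's expected error satisfies it in the limit superior as $n\to\infty$, for every problem obeying Assumption 1 and every admissible target. We aim to identify the attainable bounds. Our lower-bound constructions work at every sample size, and our upper bounds have explicit statistical terms.

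## 4. Optimal Trade-offs under an Unknown Shift Magnitude

Throughout this section, $a=d_W(P_S,P_T)$.

### 4.1. The Square-Root Law

By convexity, no rule can guarantee an expected loss below $V(a)$ throughout $\mathcal B(P_S,a)$. Given a nonempty set $I\subset[0,\infty)$ of plausible magnitudes and a function $\psi:I\to[0,\infty)$, consider the bound

$$
\mathcal R_{P_T}(\hat x)\le[V(a)-J_S]+\psi(a)+[J_S-J_T]\qquad\text{whenever }a\in I.\tag{1}
$$

**Theorem 1 (All attainable trade-offs).** *The bound (1) is attainable if and only if*

$$
\sqrt{\psi(a)}+\sqrt{\psi(b)}\ge\sqrt{L|a-b|}\qquad\text{for all }a,b\in I.\tag{2}
$$

*In that case, RS with a suitable data-dependent threshold satisfies (1) up to $2\rho_n$, simultaneously for all targets, with probability at least $1-\delta$.*

The theorem also determines the exact guarantees for hyperparameters fixed in advance.

**Corollary 1 (DRO and RS).** *DRO with radius $r$ and RS with tolerance $\epsilon$ attain, respectively,*

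$$
\psi_{\rm DRO}(a)=L|a-r|,\qquad \psi_{\rm RS}(a)=\max\{\epsilon,(\sqrt{La}-\sqrt\epsilon)^2\}.
$$

*On $I=[0,\infty)$, no other attainable function lies pointwise below either one. On $I=[0,R]$, the smallest attainable constant is $LR/4$. RS attains it with $\epsilon=LR/4$, whereas every fixed DRO radius requires at least $LR/2$.*

**Remark 1 (When each method is favored).** Set $\epsilon=Lr>0$, so that the guarantees agree at $a=0$. Then DRO has the strictly better guarantee for $0<a<2r$, and RS has it for $a>2r$.

### 4.2. An Example That Proves the Lower Bound

Fix $a<s<b$ with $a,b\in I$. A buyer purchases a fraction $x\in[0,1]$ of its supply at a contract price $s$, and the rest at a spot price $z\in[0,b]$:

$$
f(x,z)=L[xs+(1-x)z],\qquad P_S=\delta_0.
$$

Here $V(r)=L\min\{r,s\}$. Under the target $\delta_a$, the loss exceeds $V(a)$ by $Lx(s-a)$. Under $\delta_b$, it exceeds $V(b)$ by $L(1-x)(b-s)$. The law of $\hat x$ is the same in both cases, so attainability forces

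$$
\frac{\psi(a)}{s-a}+\frac{\psi(b)}{b-s}\ge L.
$$

The infimum of the left side over $s\in(a,b)$ is $(\sqrt{\psi(a)}+\sqrt{\psi(b)})^2/(b-a)$, which gives (2). The other half of Theorem 1 says that convex problems of higher dimension impose no further restriction.

### 4.3. Removing the Regularization Penalty

Let $\Lambda_r=U_r(P_S,x_S)-J_S$. The DRO trade-off term in Theorem 1 of Li et al. (2026) is

$$
L\inf_{P\in\mathcal B(P_S,r)}d_W(P_T,P)+\Lambda_r.
$$

By the triangle inequality and Lemma 1, its minimum over $r$ is $\Lambda_a$, reached at the unknown radius $r=a$. The next result shows how closely one can match this term without choosing a radius.

**Theorem 2 (Price of a hyperparameter-free guarantee).**

*(i) There is a rule, tuned only by $\rho_n$, such that with probability at least $1-\delta$, for all $P_T$,*

$$
\mathcal R_{P_T}(\hat x)\le\min\{La,\ \Lambda_a+La/e\}+[J_S-J_T]+4\rho_n.
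$$

*(ii) For every $c\in(0,1/e)$, some loss satisfying Assumption 1 has the following property. For every $n$ and every rule, there are a source with a unique $x_S$ and a target with $a\ge1$ such that*

$$
\mathbb E\,\mathcal R_{P_T}(\hat x)\ge\Lambda_a+cLa+[J_S-J_T].
$$

**Remark 2 (A statistical obstruction).** If $P_S$ were known, choosing $x_S$ would remove the term $La/e$. In part (ii), the source depends on $n$ but the loss does not. The extra term therefore cannot be absorbed into any statistical error that vanishes uniformly over sources.

## 5. Exact Limits under Partial Shift Information

We now bound $\mathcal R_{P_T}$ itself. Partial information confines the target to a family $\mathcal T$, and its value reduces to a geometric quantity.

**Proposition 1.** *Fix $\mathcal Z$, $p$, $\mathcal T$ and $\psi:\mathcal T\to[0,\infty)$. The following are equivalent.*

*(i) Every loss satisfying Assumption 1 with $\mathcal X\subset\mathbb R^p$ admits a decision $x$ with $\mathcal R_P(x)\le\psi(P)$ for all $P\in\mathcal T$.*

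*(ii) For all $Q_0,\dots,Q_p\in\mathcal T$ and probability weights $w_i$, with $\bar Q=\sum_iw_iQ_i$,*

$$
\sum_iw_i\psi(Q_i)\ge L\sum_iw_i\,d_W(Q_i,\bar Q).\tag{3}
$$

*Moreover, for each choice of $(Q_i,w_i)$ there is such a loss for which $\sum_iw_i\mathcal R_{Q_i}(x)$ is at least the right side of (3) for every $x$.*

The last assertion yields lower bounds for all randomized rules and all $n$, even when $P_S$ is known.

### 5.1. Scenario I: Known Magnitude, Unknown Direction

Let $\mathcal Z=[0,1]^d$ and fix $P_S$. The best guarantee at a known magnitude $r$ is

$$
\mathcal E_p(r)=\sup_{(\mathcal X,f)}\ \min_{x\in\mathcal X}\ \sup_{P\in\mathcal B(P_S,r)}\mathcal R_P(x),
$$

where the outer supremum is over Assumption 1 with $\mathcal X\subset\mathbb R^p$. The decision $x_S$ guarantees $2Lr$ without knowing $r$.

**Theorem 3 (Value of knowing the magnitude).**

*(i) There is $c>0$, depending only on $d$ and the norm, such that for every source, $p\ge1$ and $0<r\le1$,*

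$$
\mathcal E_p(r)\le2Lr\Big(1-\max\Big\{\frac1{p+1},\ c\,r^{d/(d+1)}\Big\}\Big).
$$

*With probability at least $1-\delta$, minimizing $\sup_{P\in\mathcal B(\hat P_n,r)}\mathcal R_P(x)$ achieves this bound up to $6\rho_n$.*

*(ii) Suppose $P_S$ has a density bounded away from zero on some nonempty open set. There are $C,r_0>0$, independent of $p$, such that for $0<r\le r_0$,*

$$
\mathcal E_p(r)\ge2Lr\Big(1-\max\Big\{\frac1{p+1},\ C\,r^{d/(d+1)}\Big\}\Big).
$$

*This lower bound uses only targets at distance exactly $r$.*

**Remark 3 (Two regimes).** For a source as in (ii) and a fixed $p$, we have $\mathcal E_p(r)=2Lr\,p/(p+1)$ for all small $r$. When the decision dimension is unrestricted, the largest uniform improvement on ERM has order $Lr^{(2d+1)/(d+1)}$. No method can then lower the leading coefficient $2L$, even with the exact magnitude in hand.

### 5.2. Scenario II: Known Direction, Unknown Magnitude

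Let the target belong to a known family $\{P_t\}_{0\le t\le R}$ with $P_0=P_S$ and

$$
d_W(P_s,P_t)\le|s-t|.\tag{4}
$$

Translations and mixture paths satisfy (4) with equality when $t$ is measured in Wasserstein units.

For distributions $\mu,\nu$ on $[0,R]$, put $H(\mu,\nu)=\iint|s-t|\,d\mu(s)\,d\nu(t)$. The continuous ranked probability score of a forecast $\nu$ at an outcome $t$ is

$$
\operatorname{CRPS}(\nu,t)=H(\nu,\delta_t)-\tfrac12H(\nu,\nu).
$$

Write $\psi_\nu(t)=2L\operatorname{CRPS}(\nu,t)$.

**Theorem 4 (All attainable bounds along a direction).** *Let $\psi:[0,R]\to[0,\infty)$. The bound $\mathcal R_{P_t}(\hat x)\le\psi(t)$ is attainable for all families satisfying (4) if and only if $\psi\ge\psi_\nu$ for some $\nu$. Each $\psi_\nu$ is pointwise minimal among attainable bounds.*

*To achieve $\psi_\nu$, let $x_t$ minimize $\ell(\cdot,P_t)$ and output $\hat x=\int x_t\,d\mu(t)$, where the distribution $\mu$ minimizes*

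$$
\int[J(P_t)+\psi_\nu(t)]\,d\mu(t)-\frac L2H(\mu,\mu).\tag{5}
$$

Taking $\nu=\delta_s$ gives the plug-in bound $2L|t-s|$. Taking $\nu=\frac12(\delta_0+\delta_R)$ gives the constant $LR/2$. This constant is optimal for *each* family with $d_W(P_0,P_R)=R$, as (3) with equal weights on the endpoints shows.

**Remark 4 (Using the environment gap).** The weights in (5) depend on the loss only through the optimal values $J(P_t)$. They favor magnitudes at which the optimal loss is low.

**Remark 5 (Unknown source).** Suppose $P_t$ is the image of $P_S$ under known measurable maps $T_t$ with $\|T_sz-T_tz\|\le|s-t|$. Apply the rule to the images of $\hat P_n$, which also satisfy (4). At the true $t$, the transformed data are an independent sample from $P_t$. Lemma 1 at radius zero then gives error at most $\psi_\nu(t)+2\rho_n$, with probability at least $1-\delta$.

### 5.3. Comparison with DRO and RS

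One example gives the lower bounds in the ERM, DRO and RS columns of Table 1.

**Proposition 2.** *For all $R,\gamma>0$, there is a problem with $d=1$, $p=2$ and $P_t=\delta_t$ such that the following holds for all $n$ and $t\in[0,R]$. Every DRO solution, at every radius $r\ge0$, has $\mathcal R_{P_t}\ge2Lt-\gamma$. Every RS solution with $\epsilon\in[0,LR]$ has $\mathcal R_{P_t}\ge2Lt+\epsilon-\gamma$.*

Li et al. (2026) set $\tau=\hat U_r(\hat x_{\rm ERM})$ in Scenario I and $\tau=\ell(\hat x_{\rm ERM},P_s)$ in Scenario II. In this example, these choices give $\epsilon=Lr$ and $\epsilon=Ls$.

In general, the two tolerances are at most these values, up to statistical error. Their Theorems 1 and 2 then give the matching upper bounds, since $J_S-J_T\le La$, $\Lambda_r\le Lr$ and $k_\tau\le L$.

## 6. Conclusion

We have determined how far target-environment guarantees for robust learning can be improved. Apart from the environment gap, DRO and RS both lie on the optimal trade-off frontier, which is described by the square-root law. For the full generalization error, knowing the magnitude helps little when decisions are high-dimensional. Knowing the direction allows a fourfold improvement that neither method delivers.

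These statements are worst-case over the loss class, like the bounds they address, and they do not rule out larger gains on particular problems. The corresponding frontiers under a fixed quadratic-growth constant remain open.

## Appendix. Proofs of Main Results

We use three standard facts.

- **Kantorovich–Rubinstein duality.** On a compact set, $d_W(P,Q)=\max_g(\mathbb E_Pg-\mathbb E_Qg)$ over 1-Lipschitz $g$.
- **Minimax theorem.** A continuous convex–concave function on a product of compact convex sets has a saddle point.
- **Helly's theorem.** Compact convex subsets of $\mathbb R^p$ have a common point if every $p+1$ or fewer of them do.

Let $D=\operatorname{diam}(\mathcal Z)$. Under Assumption 1, $U_r(Q,\cdot)$ is convex and continuous. All losses constructed below are affine in $x$, so their entropy integrals are finite.

### A.1. Proof of Lemma 1

For $g:\mathcal Z\to[0,M]$, put $g^k(z)=\sup_y\{g(y)-k\|y-z\|\}\in[0,M]$. Strong duality (Gao and Kleywegt 2023) gives, for $r>0$,

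$$
U_r(Q,x)=\inf_{k\ge0}\{kr+\mathbb E_Q[f(x,\cdot)^k]\}.
$$

Since $f(x,\cdot)^k=f(x,\cdot)$ for $k\ge L$, we may restrict $k$ to $[0,L]$, and the formula also holds at $r=0$. This proves the first claim. It also bounds the deviation in the lemma by the uniform deviation over $\Phi=\{g^k:g\in\mathcal A,\ 0\le k\le L\}$.

The map $g\mapsto g^k$ is nonexpansive in the supremum norm. For $k<k'$, we have $g^k\ge g^{k'}$, so

$$
\|g^k-g^{k'}\|_{L_2(\hat P_n)}^2\le M\big(\mathbb E_{\hat P_n}g^k-\mathbb E_{\hat P_n}g^{k'}\big).
$$

Divide the range $[0,M]$ of these means into intervals of length $u^2/M$. Doing so for each member of a $u$-cover of $\mathcal A$ gives

$$
\mathcal N(\Phi,L_2(\hat P_n),2u)\le(1+M^2/u^2)\,\mathcal N(\mathcal A,\|\cdot\|_\infty,u).
$$

Dudley's inequality bounds the Rademacher complexity of $\Phi$ by

$$
\frac{12}{\sqrt n}\int_0^M\sqrt{\log\mathcal N(\Phi,L_2(\hat P_n),v)}\,dv\le\frac{24(\mathcal C(\mathcal A)+M)}{\sqrt n},
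$$

because $\int_0^{1/2}\sqrt{\log(1+u^{-2})}\,du<1$. Symmetrization and the bounded-difference inequality, applied to each sign at level $\delta/2$, finish the proof. ∎

### A.2. Proof of Theorem 1

Section 4.2 proves necessity. For sufficiency, note that $\hat V$ is nondecreasing, concave and $L$-Lipschitz, and is constant on $[D,\infty)$.

A pair $(x,k)$ is feasible for RS exactly when $\hat U_r(x)\le\tau+kr$ for all $r\ge0$. The minimax theorem on $\mathcal X\times[0,D]$ gives

$$
\min_x\max_{r\ge0}[\hat U_r(x)-kr]=\max_{r\ge0}[\hat V(r)-kr]=:\tau(k).
$$

Consequently, for $\tau\ge\hat V(0)$,

$$
k_\tau=\sup_{s>0}\frac{(\hat V(s)-\tau)_+}{s},\qquad \hat U_a(\hat x_{\rm RS})\le\tau+k_\tau a\quad\text{for all }a\ge0.\tag{6}
$$

For $a\in I$, define

$$
K_a=\{k\in[0,L]:\tau(k)+ka-\hat V(a)\le\psi(a)\}.
$$

This is a compact interval, because $\tau(\cdot)$ is convex and continuous. It contains the right derivative $\hat V'_+(a)$, at which the left side of the inequality is zero.

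Suppose that $K_a\cap K_b=\varnothing$ for some $a<b$. Then some $k$ with $\hat V'_+(b)<k<\hat V'_+(a)$ lies in neither interval. The concave function $\hat V(r)-kr$ is maximized at some $s\in[a,b]$. Hence

$$
\begin{aligned}
\psi(a)&<\hat V(s)-\hat V(a)-k(s-a)\le(L-k)(s-a),\\
\psi(b)&<\hat V(s)-\hat V(b)+k(b-s)\le k(b-s).
\end{aligned}
$$

The Cauchy–Schwarz inequality gives $\sqrt{\psi(a)}+\sqrt{\psi(b)}<\sqrt{L(b-a)}$, contradicting (2).

The intervals therefore intersect pairwise and share a point $k$. Run RS with $\tau=\tau(k)$. By (6), $k_\tau\le k$, so $\hat U_a(\hat x_{\rm RS})\le\hat V(a)+\psi(a)$ for all $a\in I$. On the event of Lemma 1,

$$
\ell(\hat x_{\rm RS},P_T)\le U_a(P_S,\hat x_{\rm RS})\le V(a)+\psi(a)+2\rho_n.
$$

The rule does not depend on $\delta$ and the loss is bounded, so (1) is attainable. ∎

### A.3. Proof of Corollary 1

As above, it suffices to bound $\hat U_a(\hat x)-\hat V(a)$. For DRO,

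$$
\hat U_a(\hat x_{\rm DRO})\le\hat V(r)+L(a-r)_+\le\hat V(a)+L|a-r|.
$$

For RS, let $\tau=\hat V(0)+\epsilon$ and $\kappa_s=(\hat V(s)-\tau)_+/s$. By (6), it suffices to bound $\tau+\kappa_sa-\hat V(a)$ for each $s>0$.

- If $\kappa_s=0$, this is at most $\epsilon$.
- If $\kappa_s>0$ and $s\ge a$, concavity gives $\tau+\kappa_sa=(1-a/s)\tau+(a/s)\hat V(s)\le\hat V(a)+\epsilon$.
- If $\kappa_s>0$ and $s<a$, it is at most $\kappa_s(a-s)\le(L-\epsilon/s)(a-s)\le(\sqrt{La}-\sqrt\epsilon)^2$.

For minimality, let $\psi$ satisfy (2) on $[0,\infty)$. If $\psi\le\psi_{\rm DRO}$, then $\psi(r)=0$, and (2) forces equality everywhere. If $\psi\le\psi_{\rm RS}$, letting $b\to\infty$ in (2) gives $\psi(a)\ge\epsilon$. Taking $b=0$ gives $\sqrt{\psi(a)}\ge\sqrt{La}-\sqrt\epsilon$. Together these give $\psi=\psi_{\rm RS}$.

Each method's own worst-case bound is attainable, so minimality shows that both formulas are exact. On $[0,R]$, (2) forces any constant bound to be at least $LR/4$. The remaining claims follow by evaluating the two formulas. ∎

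### A.4. Proof of Theorem 2

*Part (i).* Let $\hat{\mathcal X}=\{x:\hat U_0(x)\le\hat V(0)+2\rho_n\}$, a compact convex set. For $a>0$, define

$$
\sigma_a(x)=1-\frac{\hat U_a(x)-\hat U_0(x)}{La},\qquad v(a)=\max_{x\in\hat{\mathcal X}}\sigma_a(x).
$$

By Lemma 1, $\sigma_a(x)$ lies in $[0,1]$ and is nondecreasing in $a$. The rule outputs a point $\hat x\in\hat{\mathcal X}$ satisfying

$$
\hat U_a(\hat x)\le\hat V(0)+2\rho_n+La\,[1-v(a)+1/e]\qquad\text{for all }a>0.\tag{7}
$$

We first show that such a point exists. Fix $q\in[0,1]$. The sets $\{x\in\hat{\mathcal X}:\sigma_a(x)\ge q\}$, indexed by those $a$ with $v(a)\ge q$, are nonempty, compact and nested. Let $x(q)$ be a common point, or any point of $\hat{\mathcal X}$ if there is no such $a$.

For an integer $m\ge1$, form the finite convex combination

$$
\bar x_m=\int_{1/e}^1x(\lfloor mq\rfloor/m)\,\frac{dq}q.
$$

By construction, $\sigma_a(x(\lfloor mq\rfloor/m))\ge q\,\mathbf 1\{q\le v(a)\}-1/m$. The integral of this lower bound against $dq/q$ is at least $v(a)-1/e-1/m$. By convexity of $\hat U_a$, the point $\bar x_m$ satisfies (7) up to $La/m$. Any limit point satisfies (7).

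On the event of Lemma 1, $x_S\in\hat{\mathcal X}$. Therefore

$$
\hat V(0)+La[1-v(a)]\le\hat U_a(x_S)\le J_S+\Lambda_a+\rho_n.
$$

With (7), this gives $\ell(\hat x,P_T)\le J_S+\Lambda_a+La/e+4\rho_n$. Membership in $\hat{\mathcal X}$ also gives $\ell(\hat x,P_T)\le J_S+La+4\rho_n$, including at $a=0$.

*Part (ii).* By scaling, take $L=1$. Choose an integer $m$ with $1/e-2/m>c$, and set $q_j=j/m$ and $r_j=m^j$. Let $\mathcal Z=[-m,r_m]$, let $\mathcal X$ be the simplex in $\mathbb R^m$, and let $f(x,z)=\sum_{j=1}^mx_jf_j(z)$, where

$$
f_j(z)=\begin{cases}(1-q_j)z+q_j\min\{z,r_{j-1}\},&z\ge0,\\ \min\{1,|z|,|z+j|\},&z\le0.\end{cases}
$$

These functions are nonnegative and 1-Lipschitz.

Instance $i\in\{1,\dots,m\}$ has source $(1-\theta)\delta_0+\theta\delta_{-i}$ and target $\delta_{r_i}$, for a small $\theta>0$. Its magnitude is $a=r_i+\theta i\le(1+\theta)r_i$. Since $f_j(-i)=\mathbf 1\{j\ne i\}$, its unique source optimizer is the $i$th vertex.

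We have $f_i(z)\le r_{i-1}+(1-q_i)z_+$ everywhere, and $\mathbb E_Pz_+\le a$ on $\mathcal B(P_S,a)$. Thus

$$
U_a(P_S,x_S)\le r_i(1-q_i+1/m+\theta).
$$

Also, $f_j(r_i)=r_i$ for $j>i$, so $f(x,r_i)\ge r_i(1-\sum_{j\le i}q_jx_j)$.

Let $w$ be the rule's mean output on the all-zero sample. That sample has probability at least $1-n\theta$ in every instance. Hence, in instance $i$,

$$
\frac{\mathbb E\,\ell(\hat x,P_T)-U_a(P_S,x_S)}{r_i}\ge q_i-\sum_{j\le i}q_jw_j-\frac1m-(n+1)\theta.\tag{8}
$$

Draw $i$ with $\Pr(i\ge j)=\min\{1,1/(eq_j)\}$ for $1\le j\le m$. The sum in (8) then has mean at most $1/e$, while

$$
\mathbb E\,q_i=\frac1m\sum_{j=1}^m\min\Big\{1,\frac1{eq_j}\Big\}\ge\int_{1/m}^1\min\Big\{1,\frac1{eq}\Big\}\,dq\ge\frac2e-\frac1m.
$$

For some $i$, the right side of (8) is therefore at least $1/e-2/m-(n+1)\theta$. This exceeds $c(1+\theta)$ for small $\theta$. Since $U_a(P_S,x_S)=J_S+\Lambda_a$, the claim follows. ∎

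### A.5. Proof of Proposition 1

Assume (ii). The sets $\{x:\mathcal R_P(x)\le\psi(P)\}$ are compact and convex. For any $Q_0,\dots,Q_p\in\mathcal T$, the minimax theorem gives

$$
\min_x\max_i[\mathcal R_{Q_i}(x)-\psi(Q_i)]=\max_w\sum_iw_i[J(\bar Q)-J(Q_i)-\psi(Q_i)].
$$

The right side is nonpositive by (3), since $J$ is $L$-Lipschitz. Helly's theorem now gives (i).

Conversely, fix $(Q_i,w_i)$. By duality, there are 1-Lipschitz functions $g_i$ with $\mathbb E_{\bar Q}g_i=0$ and $\mathbb E_{Q_i}g_i=-d_W(Q_i,\bar Q)$. They satisfy $|g_i|\le D$. On the simplex with $p+1$ vertices, viewed as a subset of $\mathbb R^p$, define

$$
f(x,z)=L\Big(D+\sum_ix_ig_i(z)\Big).
$$

Every $x$ has $\sum_iw_i\ell(x,Q_i)=LD$. The $i$th vertex shows that $J(Q_i)\le LD-L\,d_W(Q_i,\bar Q)$. Subtracting proves the last assertion, and hence that (i) implies (ii). ∎

### A.6. Proof of Theorem 3

By Proposition 1, $\mathcal E_p(r)/L$ is the supremum of

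$$
S=\sum_iw_i\,d_W(Q_i,\bar Q)
$$

over weights $w$ and $Q_0,\dots,Q_p\in\mathcal B(P_S,r)$.

*Part (i): dependence on $p$.* Convexity of $d_W$ gives $d_W(Q_i,\bar Q)\le2r(1-w_i)$. Therefore $S\le2r(1-\sum_iw_i^2)\le2r\,p/(p+1)$.

*Part (i): dependence on $r$.* We show that transport plans leaving a common source must overlap, and that overlapping moves partly cancel.

For $j\ge0$, let $h_j=2^{-j}D$. Partition $\mathcal Z$ into $2^{(j+2)d}$ congruent cubes, each of diameter $h_j/4$. A *cell* is a nonempty set

$$
\Gamma=\{(z,y)\in A\times B:\ h_j/2<\|z-y\|\le h_j\},
$$

where $A,B$ are cubes of level $j$. The cells partition the pairs with $z\ne y$. By equivalence of norms, each $(j,A)$ occurs in at most $C_0$ cells, where $C_0$ depends only on $d$ and the norm.

Let $\pi_i$ be an optimal coupling of $P_S$ and $Q_i$, and let $\bar\pi=\sum_iw_i\pi_i$. Define

$$
m_i(\Gamma)=\int_\Gamma\|z-y\|\,d\pi_i,\qquad \bar m=\sum_iw_im_i,\qquad u(\Gamma)=\min\{r,h_jP_S(A)\}.
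$$

Then $m_i,\bar m\le u$ and $\bar r:=\sum_\Gamma\bar m(\Gamma)\le r$. Splitting the next sum where $2^{-j}$ crosses $r^{1/(d+1)}$ gives two geometric series, so

$$
\sum_\Gamma u(\Gamma)\le C_0\sum_{j\ge0}\min\{2^{(j+2)d}r,\ 2^{-j}D\}\le C_1r^{1/(d+1)}.\tag{9}
$$

We may take $C_1\ge1$.

Fix a 1-Lipschitz $g$ and put $G(z,y)=g(y)-g(z)$. On a cell of level $j$, let

$$
\alpha=\inf_\Gamma(\|z-y\|-G),\qquad\beta=\inf_\Gamma(\|z-y\|+G).
$$

Both numbers are nonnegative. Every move in $\Gamma$ has length greater than $h_j/2$, while $G$ varies by at most $h_j/2$ on $\Gamma$. Hence $\alpha+\beta\ge h_j/2$. Since $\pi_i(\Gamma)\ge m_i/h_j$ and $\bar\pi(\Gamma)\ge\bar m/h_j$,

$$
\int_\Gamma G\,d(\bar\pi-\pi_i)\le\bar m+m_i-\frac{\alpha\bar m+\beta m_i}{h_j}\le\bar m+m_i-\tfrac12\min\{\bar m,m_i\}.
$$

Summed over cells, the left side equals $\mathbb E_{\bar Q}g-\mathbb E_{Q_i}g$. Maximize over $g$ and average over $i$. Cells with $u=0$ contribute nothing, and on the others $\min\{\bar m,m_i\}\ge\bar m\,m_i/u$. The Cauchy–Schwarz inequality and (9) then give

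$$
S\le2\bar r-\frac12\sum_\Gamma\frac{\bar m(\Gamma)^2}{u(\Gamma)}\le2\bar r-\frac{\bar r^2}{2C_1r^{1/(d+1)}}.
$$

The last expression increases in $\bar r\in[0,r]$, because $r\le1\le C_1$. Setting $\bar r=r$ proves the bound with $c=1/(4C_1)$.

*Part (i): statistical error.* For any center $Q$,

$$
\sup_{P\in\mathcal B(Q,r)}\mathcal R_P(x)=\max_{x'}\sup_{P\in\mathcal B(Q,r)}\mathbb E_P[f(x,z)-f(x',z)].
$$

Apply Lemma 1 to the loss $M+f(x,z)-f(x',z)$. It takes values in $[0,2M]$, and its entropy integral is at most $2\sqrt2\,\mathcal C(\mathcal A)$. The empirical and population objectives thus differ uniformly by at most $3\rho_n$. Minimizing the empirical objective costs at most $6\rho_n$.

*Part (ii).* For all small $h$, the given open set contains $N\ge c_1h^{-d}$ disjoint open balls $B_j$ of radius $h$, with centers $z_j$. The density bound gives

$$
\omega_j:=\int_{B_j}\|z-z_j\|\,dP_S\ge c_2h^{d+1}.
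$$

Take $h=(r/c_2)^{1/(d+1)}$ and keep $K=\min\{N,p+1\}$ of the balls. Let $Q_j$ result from moving a fraction $r/\omega_j\le1$ of the mass in $B_j$ to $z_j$:

$$
Q_j=P_S+\frac r{\omega_j}\big(P_S(B_j)\delta_{z_j}-P_S|_{B_j}\big).
$$

This move costs $r$. For $\phi_j(z)=(h-\|z-z_j\|)_+$, we have

$$
\mathbb E_{Q_i}\phi_j-\mathbb E_{P_S}\phi_j=r\,\mathbf 1\{i=j\}.
$$

In particular, $d_W(Q_j,P_S)=r$.

Every signed sum of the $\phi_j$ is 1-Lipschitz. Indeed, the centers are at least $2h$ apart, so $\phi_i(z)+\phi_j(y)\le\|z-y\|$ whenever $z\in B_i$, $y\in B_j$ and $i\ne j$. Use uniform weights and the test function $\sum_{j\ne i}\phi_j-\phi_i$. This gives

$$
d_W(Q_i,\bar Q)\ge\frac{K-2}K\,r+r=2r\Big(1-\frac1K\Big).
$$

Since $1/N\le Cr^{d/(d+1)}$, the claim follows. ∎

### A.7. Proof of Theorem 4

Let $F_\mu$ denote the distribution function of $\mu$. Writing $|s-t|=\int_0^R(\mathbf 1\{s\le u\}-\mathbf 1\{t\le u\})^2du$ and expanding gives

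$$
\int\psi_\nu\,d\mu-LH(\mu,\mu)=2L\int_0^R(F_\mu-F_\nu)^2\,du\ge0.\tag{10}
$$

*Sufficiency.* The objective (5) is weakly continuous, so it has a minimizer $\mu$. Its derivative in the direction $\delta_t-\mu$ is nonnegative, which rearranges to

$$
\int J(P_s)\,d\mu(s)+LH(\mu,\delta_t)-J(P_t)\le\psi_\nu(t)-\Big[\int\psi_\nu\,d\mu-LH(\mu,\mu)\Big].
$$

By (10), the right side is at most $\psi_\nu(t)$. By convexity and (4),

$$
\ell(\hat x,P_t)\le\int\ell(x_s,P_t)\,d\mu(s)\le\int J(P_s)\,d\mu(s)+LH(\mu,\delta_t).
$$

Hence $\mathcal R_{P_t}(\hat x)\le\psi_\nu(t)$ for every $t$.

*Necessity.* Take $\mathcal Z=[0,R]$ and $P_t=\delta_t$, so that $d_W(\delta_t,\mu)=H(\mu,\delta_t)$. If $\psi$ is attainable, the last assertion of Proposition 1 gives

$$
\int\psi\,d\mu-LH(\mu,\mu)\ge0\qquad\text{for every finitely supported }\mu.\tag{11}
$$

Fix a nonempty finite set $T\subset[0,R]$, and let $\nu$ minimize the left side of (11) among distributions on $T$. For $t\in T$, differentiating in the direction $\delta_t-\nu$ and applying (11) gives

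$$
\psi(t)\ge2LH(\nu,\delta_t)-2LH(\nu,\nu)+\int\psi\,d\nu\ge\psi_\nu(t).
$$

The sets $\{\nu:\psi_\nu(t)\le\psi(t)\}$, indexed by $t$, are therefore weakly closed with nonempty finite intersections. The distributions on $[0,R]$ form a weakly compact set, so one $\nu$ works for all $t$.

*Minimality.* Suppose that $\psi\le\psi_\nu$ is attainable. Then $\psi_{\nu'}\le\psi\le\psi_\nu$ for some $\nu'$. Integrating against $\nu$ and using (10) gives $\int(F_\nu-F_{\nu'})^2\,du\le0$. Hence $\nu'=\nu$ and $\psi=\psi_\nu$. ∎

### A.8. Proof of Proposition 2

By scaling, take $L=1$. Choose $0<\eta<\min\{1/2,\gamma/(4R)\}$ and $B>R/\eta$. Let $\mathcal X=[0,1]^2$, $\mathcal Z=[-B,B]$ and $P_S=\delta_0$. With $c(x)=R(x_1+\eta x_2)$, define

$$
f(x,z)=B+c(x)+(1-\eta x_1)|z|-2(1-\eta)x_2z_+.
$$

This loss is nonnegative, affine in $x$ and 1-Lipschitz in $z$. We have $\hat P_n=\delta_0$. A worst-case distribution moves all mass to $-\min\{r,B\}$, so

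$$
\hat U_r(x)=B+c(x)+(1-\eta x_1)\min\{r,B\}.
$$

Every DRO solution therefore has $x_2=0$, and ERM chooses $(0,0)$.

For RS with $\tau=B+\epsilon$ and $\epsilon\le R$, a decision is feasible exactly when $c(x)\le\epsilon$. Its smallest feasible $k$ is

$$
1-\eta x_1-\frac{\epsilon-c(x)}B=1-\frac\epsilon B-\Big(\eta-\frac RB\Big)x_1+\frac{\eta R}Bx_2>0.
$$

The unique minimizer is $x=(\epsilon/R,0)$.

Finally, comparison with the decision $(0,1)$ gives, for $t\in[0,R]$,

$$
\mathcal R_{\delta_t}((x_1,0))\ge Rx_1-\eta x_1t-\eta R+2(1-\eta)t\ge2t+Rx_1-4\eta R.
$$

Using $x_1\ge0$ for DRO and $Rx_1=\epsilon$ for RS proves both claims. ∎
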